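\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bS}{\mathbb S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}

\title{Port-Hamiltonian forms for all positive-real systems\\ and their limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gillis and Sharma proved that a system $E\dot x=Ax+Bu$, $y=Cx+Du$ is a strict port-Hamiltonian (PH) system exactly when it is admissible and extended strictly positive real, with $D+D^T\succ0$. We give characterizations that need none of these restrictions, and no minimality. A regular system is positive real (PR) if and only if it has an implicit PH-form. The same form describes all limits of PR systems, including singular ones. The limits of strict PH systems are the block triangular cascades of PH systems. Each such limit with $n$ states lies within relative distance $3\sqrt n\,\kappa^{-1/(2n-1)}$ of the strict PH systems whose matrix $Q\oplus I$ has condition number at most $\kappa$. For standard systems the rate is $\kappa^{-1/n}$, and both exponents are optimal. As a consequence, the nearest PR system problem has an exact reformulation, where the PH approach previously gave an upper bound.
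\end{abstract}

\section{Introduction}

This paper concerns linear time-invariant systems
\begin{equation}\label{sys}
E\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with $E,A\in\R^{n,n}$, $B,C^T\in\R^{n,m}$, $D\in\R^{m,m}$ and $n,m\ge1$. We write $\Sigma=(E,A,B,C,D)$. A model of a passive device should be positive real (PR). When discretization or data fitting destroys this property, one looks for the nearest PR system.

Gillis and Sharma \cite{GS} approached this problem through port-Hamiltonian (PH) systems. Building on \cite{ZLX}, they proved that the strict PH systems are exactly the admissible, extended strictly PR systems with $D+D^T\succ0$. This leaves out systems of higher index, systems with hidden unstable modes, lossless systems, and systems whose feedthrough is not positive definite. Optimizing over PH systems therefore gives only an upper bound on the distance to positive realness.

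Several of these restrictions have been relaxed. Masubuchi \cite{Mas} removed the condition on $D$ from the strict matrix inequality by adding a variable. Nonstrict inequalities are treated in \cite{FJ,CF} under minimality assumptions, and in \cite{RRV} on a subspace under controllability assumptions. For nonminimal systems, passivity is characterized in \cite{Hug} and standard PH realizations in \cite{BMX}. Both properties are stronger than positive realness, as the examples of Cherifi, Gernandt and Hinsen \cite{CGH} show. The result closest to ours is due to Chu and Mehrmann \cite[Theorem 13]{CM}: a regular, completely controllable and completely observable PR system is PH if and only if $D+D^T\succeq0$. For other PR systems they construct a different realization of the transfer function, which does not describe the set of PR quintuples. The recent work \cite{BPV} also assumes minimality, and \cite{Dro} studies closures of individual orbits of PH pencils without ports.

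We extend the theorem of Gillis and Sharma in three ways.
\begin{enumerate}
\item We characterize \emph{all} PR systems, and all their limits, by an implicit PH-form (Theorem~\ref{main}). No assumption is made on the index, the eigenvalues, the feedthrough, controllability or observability.
\item We determine the closure of the set of strict PH systems (Theorem~\ref{closure}). Its regular members are the PR systems that have $D+D^T\succeq0$ and no eigenvalue with positive real part.
\item We find the optimal rate at which strict PH systems of bounded condition number approach this closure (Theorem~\ref{rate}).
\end{enumerate}

Some of our tools have precedents. Van der Schaft and Mehrmann \cite{SM} replace the storage function of a standard system by a Lagrangian subspace. Our implicit form combines that idea with the extra variable of \cite{Mas,CF}. Lemma~\ref{shift} extends the familiar shift of $A$ and $D$ for standard systems; see, e.g., \cite{MV}. The conditioning of the PH representations of one fixed system is studied in \cite{BMV}. Reducing a nearness problem to a simple inner problem and a compact outer one follows Noferini and Poloni \cite{NP}.

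Section~\ref{prelim} fixes the terminology and Section~\ref{key} proves the two characterizations. Section~\ref{quant} establishes the rates, and Section~\ref{reform} applies the results to the nearness problems.

\section{Notation, preliminaries and problem definition}\label{prelim}

The open right half-plane is $\C_+$, and $\sym X=(X+X^T)/2$. The relations $X\succeq0$ and $X\succ0$ include the requirement that $X$ be symmetric (Hermitian in the complex case). We put $\cond X=\|X\|_2\|X^{-1}\|_2$ and
\[
\cE=\begin{bmatrix}E&0\\0&0_m\end{bmatrix},\qquad
M=\begin{bmatrix}-A&-B\\C&D\end{bmatrix},\qquad
\|\Sigma\|^2=\|E\|_F^2+\|M\|_F^2 .
\]
Distances, limits and closures refer to this norm, with $n$ and $m$ fixed.

\subsection{Positive real systems}

A system is \emph{standard} if $E=I_n$, and \emph{regular} if $\det(sE-A)\not\equiv0$. In the regular case, its \emph{eigenvalues} are the roots of this polynomial and its transfer function is $G(s)=C(sE-A)^{-1}B+D$. It is \emph{admissible} if it is regular, has index at most one, and all its eigenvalues have negative real part. The index condition holds whenever $E$ is invertible.

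\begin{definition}
A system is \emph{PR} if it is regular, $G$ has no pole in $\C_+$, and $G(s)+G(s)^*\succeq0$ on $\C_+$. It is \emph{extended strictly PR (ESPR)} if it is regular, $G$ has no pole with $\re s\ge0$, and $G+G^*\succ0$ on the imaginary axis, including infinity.
\end{definition}

To prove that a regular system is PR, it suffices to check $G+G^*\succeq0$ at all but finitely many points of $\C_+$. Indeed, a pole of $G$ is a pole of $v^*Gv$ for some vector $v$, and a scalar rational function takes values of negative real part on an open set near any pole.

\subsection{The nearness problems}

As in \cite{GS}, let $\bS$ be the set of PR systems, and let $\bS_e\subset\bS$ be the set of admissible ESPR systems with $D+D^T\succ0$. Given $\Sigma$, the problems $(\mathcal P)$ and $(\mathcal P_e)$ ask for the infimum of $\|\Sigma-\tilde\Sigma\|^2$ over $\tilde\Sigma\in\bS$ and $\tilde\Sigma\in\bS_e$, respectively.

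\subsection{Port-Hamiltonian systems}

A \emph{PH-form} of $\Sigma$ is a representation
\[
A=(J-R)Q,\quad B=F-P,\quad C=(F+P)^TQ,\quad D=S+N,
\]
with $J,N$ skew-symmetric, $Q$ invertible, $Q^TE\succeq0$ and
$K=\left[\begin{smallmatrix}R&P\\P^T&S\end{smallmatrix}\right]\succeq0$.
It is \emph{strict} if $K\succ0$. With $\hat Q=Q\oplus I_m$ we have $K=\sym(M\hat Q^{-1})$, and $J,F,N$ come from the skew-symmetric part of $M\hat Q^{-1}$. Hence an invertible $Q$ gives a PH-form exactly when
\begin{equation}\label{ph}
Q^TE\succeq0,\qquad \sym(\hat Q^TM)\succeq0 .
\end{equation}
Replacing $A$ by $A-\epsilon Q^{-T}$ and $D$ by $D+\epsilon I$, with $\epsilon>0$, makes the form strict without changing $Q$.

\begin{theorem}[{\cite[Theorem 6 of the arXiv version]{GS}}]\label{gs}
A system belongs to $\bS_e$ if and only if it has a strict PH-form.
\end{theorem}

Let $Q=O_1\Lambda_0O_2^T$ be a singular value decomposition, with singular values $\lambda_1\le\dots\le\lambda_n$. Put $\Lambda=\Lambda_0\oplus I_m=\diag(\lambda_1,\dots,\lambda_{n+m})$. The system
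\begin{equation}\label{orth}
(O_1^TEO_2,\ O_1^TAO_2,\ O_1^TB,\ CO_2,\ D)
\end{equation}
has the same norm as $\Sigma$, and for this system \eqref{ph} reads
\begin{equation}\label{diag}
\Lambda\cE\succeq0,\qquad \sym(\Lambda M)\succeq0 .
\end{equation}
We call $1,\dots,n$ the \emph{state indices} and the others the \emph{port indices}. For standard systems $Q\succ0$, and we take $O_1=O_2$.

\section{Key results for positive real systems}\label{key}

We first describe $\overline{\bS_e}$. We then use it to describe $\bS$ and $\overline{\bS}$ in Theorem~\ref{main}, near the end of the section.

\subsection{Limits of strict PH systems}

The following perturbation works for every index.

\begin{lemma}\label{shift}
Let $\Sigma$ be PR, with no eigenvalue in $\C_+$ and with $D+D^T\succeq0$. For $\delta,\epsilon>0$ put $D'=D+\delta I$, $H=D'+D'^T$ and $A_0=A-BH^{-1}C$. Then
\[
(E',A',B,C,D'):=(E-\epsilon A_0,\ A-\epsilon E,\ B,\ C,\ D')\in\bS_e .
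\]
In particular, $\Sigma\in\overline{\bS_e}$.
\end{lemma}

\begin{proof}
Write $|z|_H^2=z^*Hz$ and $w=H^{-1}Cx$. For all complex $x$ and $u$,
\begin{equation}\label{square}
2\re u^*(Cx+D'u)=|u+w|_H^2-|w|_H^2 .
\end{equation}
We claim that
\begin{equation}\label{contr}
\sigma\in\C_+,\quad(\sigma E-A_0)x=Bz,\quad(x,z)\ne0
\quad\Longrightarrow\quad |z|_H>|w|_H .
\end{equation}
The vector $v=z-w$ satisfies $(\sigma E-A)x=Bv$. It is nonzero, because $v=0$ would give $x=0$ and then $z=0$. By \eqref{square},
$|z|_H^2-|w|_H^2=2\re v^*(G(\sigma)+\delta I)v>0$, as claimed.

Taking $\sigma=1/\epsilon$ and $z=0$ in \eqref{contr} shows that $E'$ is invertible. Next, let $\re s\ge0$ and $(sE'-A')x=Bu$ with $(x,u)\neq0$. This equation is $(\sigma E-A_0)x=Bz$, where
\[
\sigma=\frac{s+\epsilon}{1+\epsilon s}\in\C_+,\qquad z=\frac{u+w}{1+\epsilon s}.
\]
Since $|1+\epsilon s|\ge1$, we get $|u+w|_H\ge|z|_H>|w|_H$, that is, $\re u^*(Cx+D'u)>0$. In particular $u\ne0$, so $s$ is not an eigenvalue of the new system. The new transfer function has positive definite Hermitian part at $s$, and it equals $D'$ at infinity. Thus the new system is in $\bS_e$. Finally, let $\epsilon\to0$ and then $\delta\to0$.
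\end{proof}

\begin{definition}\label{tri}
A system has a \emph{triangular PH-form} if, after an orthogonal transformation \eqref{orth}, the pencil $sE-A$ is block upper triangular with square diagonal blocks $sE_i-A_i$, and there is an index $c$ with the following properties. Here $B$ and $C$ are partitioned conformably.
\begin{enumerate}
\item $C_i=0$ for $i<c$, and $B_i=0$ for $i>c$.
\item $(E_c,A_c,B_c,C_c,D)$ has a PH-form. Block $c$ may be empty, in which case this means $D+D^T\succeq0$.
\item For each $i\ne c$, there is an invertible $Q_i$ with $Q_i^TE_i\succeq0$ and $\sym(Q_i^TA_i)\preceq0$.
\end{enumerate}
\end{definition}

Thus every diagonal block is PH, while the blocks above the diagonal are arbitrary.

\begin{theorem}\label{closure}
For every system $\Sigma$, the following are equivalent.
\begin{enumerate}
\item $\Sigma$ is a limit of strict PH systems, that is, $\Sigma\in\overline{\bS_e}$.
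\item $\Sigma$ has a triangular PH-form.
\end{enumerate}
If $\Sigma$ is regular, they are also equivalent to the following.
\begin{enumerate}
\setcounter{enumi}{2}
\item $\Sigma$ is PR, has no eigenvalue in $\C_+$, and satisfies $D+D^T\succeq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
$1\Rightarrow2$. Take PH systems converging to $\Sigma$ and bring each to the form \eqref{diag}. Along a subsequence, the matrices $O_1,O_2$ converge and every ratio $\lambda_j/\lambda_i$ converges in $[0,\infty]$. Call $i$ and $j$ equivalent if this limit is finite and nonzero. The classes are totally ordered by the size of the $\lambda_i$, and all port indices lie in one class $c$.

With $r=\lambda_j/\lambda_i$, the symmetry of $\Lambda\cE$ and the $2\times2$ principal minors of $\sym(\Lambda M)$ give
\[
\cE_{ij}=r\cE_{ji},\qquad (M_{ij}+rM_{ji})^2\le4rM_{ii}M_{jj}.
\]
All entries are bounded along the sequence. If the class of $j$ is below that of $i$, then $r\to0$, so $\cE_{ij}$ and $M_{ij}$ tend to zero. This gives the block triangular shape and the first property in Definition~\ref{tri}.

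Now restrict \eqref{diag} to one class and divide by one of the $\lambda_i$ in that class. For class $c$, choose a port index, so that the divisor is $1$. The normalized weights have finite positive limits. Passing to the limit gives the other two properties.

$2\Rightarrow1$. Let $Q_c$ come from the PH-form of block $c$. Replace every $E_i$ by $E_i+\epsilon Q_i^{-T}$, every $A_i$ by $A_i-\epsilon Q_i^{-T}$, and $D$ by $D+\epsilon I$. Now $Q_i^TE_i\succ0$ and $\sym(Q_i^TA_i)\prec0$ for all $i$. Hence $E$ is invertible and all eigenvalues have negative real part. By the zero pattern of $B$ and $C$, the transfer function is that of block $c$. This block is strict PH, hence ESPR by Theorem~\ref{gs} (trivially so if it is empty). The perturbed system is therefore in $\bS_e$ for every $\epsilon>0$.

Suppose now that $\Sigma$ is regular. Lemma~\ref{shift} gives $3\Rightarrow1$. For $1\Rightarrow3$, the nonzero polynomial $\det(sE-A)$ is a limit of polynomials without roots in $\C_+$. By Hurwitz's theorem it has no root there. The inequalities $G(s)+G(s)^*\succeq0$ for $s\in\C_+$ and $D+D^T\succeq0$ then pass to the limit.
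\end{proof}

\begin{remark}
Theorem~\ref{closure} contains the theorem of Chu and Mehrmann. Their controllability and observability assumptions say that $[\alpha E-\beta A,\ B]$ and $[\alpha E^T-\beta A^T,\ C^T]$ have rank $n$ for all complex $(\alpha,\beta)\ne0$. All eigenvalues are then poles of $G$, so a PR system with $D+D^T\succeq0$ satisfies statement 3. Every nonempty square pencil $\alpha E_i-\beta A_i$ loses rank at some $(\alpha,\beta)\ne0$. The rank conditions therefore exclude blocks before or after $c$, and the triangular form is a PH-form.
\end{remark}

\begin{remark}
In \cite[Section 4]{GS}, the closure is identified with the systems obtained by allowing a singular $Q$ in the PH-form. This misses some limits. The system $(1,-1,1,0,0)$ from \cite[Example 2.2]{CGH} satisfies statement 3. But $A\ne0$ forces $Q\ne0$, and then $P=-1/2$ and $S=0$, so $K$ is indefinite.
\end{remark}

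\subsection{Arbitrary PR systems and their limits}

The systems $(1,1,0,1,1)$ and $(0,-1,1,2,-1)$ both have $G=1$, so they are PR. By Theorem~\ref{closure}, neither is a limit of PH systems. To cover them, we replace the equation $e=Qx$ between the state $x$ and the effort $e$ by a linear relation among $e$, $x$ and $u$.

\begin{definition}
An \emph{implicit PH-form} of $\Sigma$ consists of $U,V\in\R^{n,n+m}$ and $T\in\R^{m,n+m}$ such that $Y=[U^T\ V^T\ T^T]^T$ has full column rank and
\begin{equation}\label{impl}
\begin{bmatrix}U\\T\end{bmatrix}^T(s\cE+M)\begin{bmatrix}V\\T\end{bmatrix}=sZ-(J-K),
\qquad Z\succeq0,\quad K\succeq0,\quad J^T=-J .
\end{equation}
\end{definition}

A smooth trajectory with $x=V\xi$ and $u=T\xi$ then satisfies the PH equations $Z\dot\xi=(J-K)\xi+T^Ty$, $u=T\xi$. The choice $U=[Q\ \ 0]$, $V=[I\ \ 0]$, $T=[0\ \ I]$ gives back \eqref{ph}. Taking $U=[Q\ \ W]$ instead gives inequalities of the type in \cite{Mas,CF}.

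Condition \eqref{impl} depends only on the column space $\cL$ of $Y$, which has dimension $n+m$. Writing its elements as $(e,x,u)$, the condition says that
\begin{itemize}
\item the \emph{energy form} $((e,x,u),(\tilde e,\tilde x,\tilde u))\mapsto e^TE\tilde x$ is symmetric and positive semidefinite on $\cL$, and
\item the \emph{dissipation} $u^T(Cx+Du)-e^T(Ax+Bu)$ is nonnegative on $\cL$.
\end{itemize}
We may therefore normalize $Y^TY=I$. Such matrices form a compact set, so \emph{the set of systems with an implicit PH-form is closed}. By Theorem~\ref{gs}, it contains $\overline{\bS_e}$.

The next lemma eliminates $p$ multipliers together with $p$ constraints, and loses only $p$ dimensions.

\begin{lemma}\label{red}
Let $\mathbb K$ be $\R$ or $\C$, let $\Gamma\in\mathbb K^{p,k}$, and let $q:\mathbb K^k\to\R$. Suppose that $q(z)+\re f^*\Gamma z\ge0$ for all $(z,f)$ in a subspace $\cL\subset\mathbb K^k\times\mathbb K^p$. Then $q\ge0$ on
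\[
\cL'=\{z:\ \Gamma z=0\text{ and }(z,f)\in\cL\text{ for some }f\},
\]
and $\dim\cL'\ge\dim\cL-p$.
\end{lemma}

\begin{proof}
Only the dimension bound needs proof. Let $\mathcal F=\{f:(0,f)\in\cL\}$ have dimension $d$. Adding arbitrary elements of $\{0\}\times\mathcal F$ to $(z,f)\in\cL$ preserves the inequality, so $\Gamma z\perp\mathcal F$. Thus $\Gamma z=0$ imposes at most $p-d$ conditions on $\cL$. Dropping $f$ then lowers the dimension by exactly $d$.
\end{proof}

\begin{lemma}\label{suff}
A system with an implicit PH-form is a limit of PR systems. If it is regular, it is PR.
\end{lemma}

\begin{proof}
Let $s\in\C_+$ be such that $\Gamma=[sE-A,\ -B]$ has rank $n$. For $(e,x,u)=Y\xi$ with complex $\xi$, \eqref{impl} gives
\[
\re u^*(Cx+Du)+\re e^*\big((sE-A)x-Bu\big)=(\re s)\,\xi^*Z\xi+\xi^*K\xi\ge0 .
\]
Apply Lemma~\ref{red} with $z=(x,u)$ and $f=e$. The subspace $\cL'\subset\ker\Gamma$ has dimension at least $m$, so it equals $\ker\Gamma$. Hence
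\begin{equation}\label{freq}
(sE-A)x=Bu\quad\Longrightarrow\quad\re u^*(Cx+Du)\ge0 .
\end{equation}
If $\Sigma$ is regular, this holds for all but finitely many $s\in\C_+$, and $\Sigma$ is PR.

In the general case we first make $M$ invertible. The square matrices $\hat U=\left[\begin{smallmatrix}U\\T\end{smallmatrix}\right]$ and $\hat V=\left[\begin{smallmatrix}V\\T\end{smallmatrix}\right]$ have kernels that meet only in $0$. Choose a basis $(\xi_i)$ of $\R^{n+m}$ containing a basis of each kernel. The nonzero vectors $\hat U\xi_i$ are independent, and so are the nonzero vectors $\hat V\xi_i$. Hence there are bases $(a_i)$ and $(b_i)$ with $a_i=\hat U\xi_i$ whenever $\hat U\xi_i\ne0$, and $b_i=\hat V\xi_i$ whenever $\hat V\xi_i\ne0$.

Define the invertible matrix $M_0$ by $a_i^TM_0b_j=\delta_{ij}$. In the basis $(\xi_i)$, the bilinear form $\hat U^TM_0\hat V$ is diagonal with entries $0$ and $1$. For small $t>0$, the matrix $M+tM_0$ is therefore invertible and still satisfies \eqref{impl}, with a larger $K$. So we may assume that $M$ is invertible. Then $s\cE+M$ is invertible for all but finitely many $s\in\C_+$, and \eqref{freq} holds at these points.

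Now apply the feedback $u=v-\epsilon y$, with $\epsilon>0$ small. The resulting system $\Sigma_\epsilon$ has the same $E$ and
\[
[C_\epsilon\ \ D_\epsilon]=(I+\epsilon D)^{-1}[C\ \ D],\qquad
[A_\epsilon\ \ B_\epsilon]=[A\ \ B]-\epsilon B[C_\epsilon\ \ D_\epsilon].
\]
At one of the points $s$ above, let $(sE-A_\epsilon)x=B_\epsilon v$, $y=C_\epsilon x+D_\epsilon v$ and $u=v-\epsilon y$. Then $(sE-A)x=Bu$ and $y=Cx+Du$, so \eqref{freq} gives $\re v^*y\ge\epsilon\|y\|^2$. If $v=0$, then $y=u=0$, and $x=0$ because $s\cE+M$ is invertible. Thus $\Sigma_\epsilon$ is regular, and the inequality shows that it is PR. Finally, $\Sigma_\epsilon\to\Sigma$ as $\epsilon\to0$.
\end{proof}

\begin{lemma}\label{nec}
Every PR system has an implicit PH-form.
\end{lemma}

\begin{proof}
Suppose first that $\Sigma$ has no eigenvalue in $\C_+$. Consider the system with $n+m$ states
\[
E\dot x=Ax+Bu,\qquad 0=-w+u,\qquad y=Cx+Dw .
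\]
It is regular, has the same eigenvalues and transfer function as $\Sigma$, and has zero feedthrough. By Lemma~\ref{shift}, it is a limit of strict PH systems, so it has an implicit PH-form. The corresponding subspace of vectors $(e,f,x,w,u)$ has dimension $n+2m$. Its energy form is $e^TE\tilde x$, and its dissipation is
\[
u^T(Cx+Dw)-e^T(Ax+Bu)+f^T(w-u).
\]
Lemma~\ref{red}, with $z=(e,x,w,u)$ and $\Gamma z=w-u$, gives a subspace of vectors $(e,x,u,u)$ of dimension at least $n+m$. On it, the two forms are those of $\Sigma$. Any subspace of it of dimension $n+m$ gives the required form.

For the general case, note that invertible transformations preserve implicit PH-forms: for $(W_1EW_2,W_1AW_2,W_1B,CW_2,D)$, use $(W_1^{-T}U,W_2^{-1}V,T)$. By the real Weierstrass form we may assume that
\[
E=E_-\oplus I,\quad A=A_-\oplus A_+,\quad
B=\begin{bmatrix}B_-\\B_+\end{bmatrix},\quad C=[C_-\ \ C_+],
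\]
where all eigenvalues of $A_+$, and none of $(E_-,A_-)$, lie in $\C_+$. Since $G$ has no pole in $\C_+$, the function $C_+(sI-A_+)^{-1}B_+$ has no pole at all. It vanishes at infinity, so it is zero. Hence $C_+$ vanishes on $\mathcal R=\sum_{k\ge0}\operatorname{im}(A_+^kB_+)$.

The system $(E_-,A_-,B_-,C_-,D)$ has transfer function $G$, so the first part provides a subspace $\cL_-$ for it. Let $\cL$ consist of all vectors with
\[
(e_-,x_-,u)\in\cL_-,\qquad x_+\in\mathcal R,\qquad e_+\in\mathcal R^\perp .
\]
Then $\dim\cL=n+m$. The additional terms in the two forms are $e_+^T\tilde x_+$, $u^TC_+x_+$ and $e_+^T(A_+x_++B_+u)$, and all three vanish on $\cL$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
For every system $\Sigma$, the following are equivalent.
\begin{enumerate}
\item $\Sigma$ is a limit of PR systems, that is, $\Sigma\in\overline{\bS}$.
\item $\Sigma$ has an implicit PH-form.
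\end{enumerate}
If $\Sigma$ is regular, they are also equivalent to the following.
\begin{enumerate}
\setcounter{enumi}{2}
\item $\Sigma$ is PR.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{nec} gives $1\Rightarrow2$, because the systems with an implicit PH-form make up a closed set. Lemma~\ref{suff} gives $2\Rightarrow1$ and, in the regular case, $2\Rightarrow3$. The implication $3\Rightarrow1$ is trivial.
\end{proof}

One might hope instead for a single explicit formula for all PR systems, like the PH-form itself. None exists.

\begin{corollary}
No real analytic map $\Phi$ sends a connected open set $\Omega\subset\R^k$ onto a dense subset of $\overline{\bS}$.
\end{corollary}

\begin{proof}
There is a polynomial $p$ in the entries of $\Sigma$ that is nonzero exactly when $E$ is invertible and $(E^{-1}A,E^{-1}B,C)$ is controllable and observable. Some PR system has $p\ne0$: take $E=I$, $A=-\diag(1,\dots,n)$, $D=0$, and all entries of $B$ and $C$ equal to $1$.

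If $\Phi$ existed, $p\circ\Phi$ would not vanish identically, so it would be nonzero on a dense subset of $\Omega$. At these points the system is PR by Theorem~\ref{main}. Its eigenvalues are poles of $G$, and $D=G(\infty)$, so it satisfies statement 3 of Theorem~\ref{closure}. By continuity $\Phi(\Omega)\subset\overline{\bS_e}$, and hence $\overline{\bS}=\overline{\bS_e}$. This contradicts the examples at the start of this subsection, which extend to any $n$ and $m$ by direct sums.
\end{proof}

\section{Approximation by well-conditioned PH systems}\label{quant}

Theorem~\ref{gs} gives no bound on $Q$, and $Q$ must degenerate as one approaches a limit that is not PH. We now determine how fast. For $\kappa>1$, let $\bS_\kappa$ be the set of systems that have a strict PH-form with $\cond(Q\oplus I_m)\le\kappa$. Let $\bS_\kappa^{\rm st}$ be the set of its standard members. Distances to these sets do not change if the word ``strict'' is dropped.

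\begin{theorem}\label{rate}
For every $\Sigma\in\overline{\bS_e}$ and every $\kappa>1$,
\begin{equation}\label{r1}
\dist(\Sigma,\bS_\kappa)\le3\sqrt n\,\kappa^{-1/(2n-1)}\|\Sigma\| .
\end{equation}
If $\Sigma$ is also standard, then
\begin{equation}\label{r2}
\dist(\Sigma,\bS_\kappa^{\rm st})\le\kappa^{-1/n}\|M\|_F .
\end{equation}
Both exponents are optimal for all $n$ and $m$. In each case, one fixed system satisfies the reverse inequality for all $\kappa>1$, up to a positive factor that depends only on $n$ and $m$.
\end{theorem}

\subsection{Proof of the upper bounds}

By continuity, we may assume that $\Sigma$ is PH. In the standard case this uses the standard systems $(I,A-tI,B,C,D+tI)$, $t>0$, which lie in $\bS_e$ by statement 3 of Theorem~\ref{closure}. We may further assume \eqref{diag}. The plan is to shorten the large gaps between the weights $\lambda_i$ and then repair the two inequalities.

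\paragraph{New weights.}
For \eqref{r1}, put $\epsilon=\kappa^{-1/(2n-1)}$. Sort the $n$ state weights and one copy of the port weight $1$ into a list $\ell_0\le\dots\le\ell_n$. Define the \emph{gaps} $g_k\ge0$ by $\ell_{k-1}/\ell_k=\epsilon^{g_k}$. Choose a gap $g_a$ adjacent to the port entry, and set
\[
g_k'=\min(g_k,2)\quad(k\ne a),\qquad
g_a'=\min\Big(g_a,\ 2n-1-\sum_{k\ne a}g_k'\Big).
\]
Let $\Lambda'=\Lambda_0'\oplus I_m=\diag(\lambda_i')$ have the gaps $g_k'$, in the same order and with the port weight still equal to $1$. Since $\sum_kg_k'\le2n-1$, we have $\cond\Lambda'\le\kappa$.

A shortened gap with $k\ne a$ has new length $2$. If $g_a$ is shortened, then $g_a'\ge1$. If in addition it lies between two state entries, then so does the other gap adjacent to the port entry, and their new lengths add up to at least $2n-1-2(n-2)=3$.

For $\lambda_j<\lambda_i$, put $r_{ij}=\lambda_j/\lambda_i$ and $r'_{ij}=\lambda'_j/\lambda'_i$. We have shown that either $r'_{ij}=r_{ij}$, or
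\begin{equation}\label{gaps}
r_{ij}<r'_{ij}\le\epsilon,\quad\text{with }r'_{ij}\le\epsilon^2\text{ if $i$ and $j$ are both state indices.}
\end{equation}
The numbers $\mu_i=\lambda_i'/\lambda_i$ satisfy $\mu_j/\mu_i=r'_{ij}/r_{ij}\ge1$ for $\lambda_j<\lambda_i$. Equal weights have equal $\mu$.

\paragraph{Repairing the dissipation.}
Set
\[
M'_{ij}=M_{ij}-(r'_{ij}-r_{ij})M_{ji}\qquad\text{for }\lambda_j<\lambda_i,
\]
and keep the other entries of $M$. By \eqref{gaps}, $\|M'-M\|_F\le\epsilon\|M\|_F$. For all $i$ and $j$,
\[
\lambda'_iM'_{ij}+\lambda'_jM'_{ji}=\min(\mu_i,\mu_j)\,(\lambda_iM_{ij}+\lambda_jM_{ji}).
\]
The matrix $[\min(\mu_i,\mu_j)]$ is the Gram matrix of the indicator functions of the intervals $[0,\mu_i]$. The Schur product theorem now gives $\sym(\Lambda'M')\succeq0$.

\paragraph{Repairing the energy.}
For state indices with $\lambda_j<\lambda_i$, replace $E_{ij}=r_{ij}E_{ji}$ by $r'_{ij}E_{ji}$, and call the result $E''$. Then $\|E''-E\|_F\le\epsilon\|E\|_F$. The matrix $H=\Lambda_0'^{1/2}E''\Lambda_0'^{-1/2}$ is symmetric, with $H_{ij}=H_{ji}=(r'_{ij})^{1/2}E_{ji}$ for $\lambda_j<\lambda_i$.

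Group the state indices by the value of $\mu_i$. The resulting diagonal blocks of $H$ are principal submatrices of $\Lambda_0^{1/2}E\Lambda_0^{-1/2}\succeq0$. By \eqref{gaps}, the rest of $H$ has Frobenius norm at most $\eta=\sqrt2\,\epsilon\|E\|_F$. Hence $H+\eta I\succeq0$, so $E'=E''+\eta I$ satisfies $\Lambda_0'E'\succeq0$.

The system given by $E'$ and $M'$ is PH with $Q=\Lambda_0'$. Its distance to $\Sigma$ is at most $(1+\sqrt{2n})\,\epsilon\|\Sigma\|$, which proves \eqref{r1}.

For \eqref{r2}, take $\epsilon=\kappa^{-1/n}$ and $g_k'=\min(g_k,1)$ for all $k$. Construct $M'$ as above and keep $E=I$. \qed

\subsection{Proof of optimality}

Let $N_k$ be the $k\times k$ matrix with ones on the superdiagonal and zeros elsewhere. In each example, $\Sigma'$ is a PH system with matrix $Q$, $\cond\hat Q\le\kappa$ and $\|\Sigma'-\Sigma\|=\epsilon$. Implied constants depend only on $n$ and $m$. Since $\kappa>1$, it suffices to treat $\epsilon$ below a fixed positive threshold.

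\paragraph{General systems.}
Take $E=A=N_n$, $C=0$ and $D=0$. Let $B$ have a $1$ in position $(n,1)$ and zeros elsewhere. This is a triangular PH-form, with $n$ zero blocks of size one followed by an empty block $c$. So $\Sigma\in\overline{\bS_e}$.

Write $Q=O_1\Lambda_0O_2^T$. By \eqref{diag}, the matrix $H=\Lambda_0^{1/2}O_1^TE'O_2\Lambda_0^{-1/2}$ is positive semidefinite, and $O_1^TA'O_2$ has a nonpositive diagonal. Therefore
\[
\|H\|_2\le\tr H\le\tr\big(O_1^T(E'-A')O_2\big)=O(\epsilon).
\]
The adjugate of $N_n$ has norm $1$. For small $\epsilon$ this gives
\begin{equation}\label{adj}
\tfrac12\le\|\adj E'\|_2\le(\cond Q)^{1/2}\|\adj H\|_2=(\cond Q)^{1/2}\,O(\epsilon^{n-1}).
\end{equation}

Next, the traces of the two semidefinite matrices in \eqref{ph} add up to
\[
\tr\big(Q^T(E'-A')\big)+\tr D'=O(\epsilon)(1+\|Q\|_2).
\]
This bounds the norms of $Q^TE'$ and of the off-diagonal block $(C'^T-Q^TB')/2$. Since $C'=O(\epsilon)$, we obtain $\|Q^T[E'\ \ B']\|_2=O(\epsilon)(1+\|Q\|_2)$. The rows of $[E\ \ B]$ are orthonormal, so the left side is at least $\|Q\|_2/2$ for small $\epsilon$. Hence $\|Q\|_2=O(\epsilon)$, and $\cond Q\le\kappa\|Q\|_2=\kappa\,O(\epsilon)$. Squaring \eqref{adj} now yields $1\le\kappa\,O(\epsilon^{2n-1})$, as required.

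\paragraph{Standard systems.}
Take $E=I$ and $M=N_{n+1}\oplus0_{m-1}$. Then $G=0$, $D=0$ and all eigenvalues are zero, so $\Sigma\in\overline{\bS_e}$. For a standard $\Sigma'$ we have $\hat Q\succ0$, and $X=\hat Q^{1/2}M'\hat Q^{-1/2}$ satisfies $\sym X\succeq0$. Since $\tr M=\tr M^2=0$,
\[
\|\sym X\|_F\le\tr M'=O(\epsilon),\qquad
\|X\|_F^2=2\|\sym X\|_F^2-\tr(M'^2)=O(\epsilon).
\]
As $\|M^n\|_2=1$, for small $\epsilon$ we get
$\tfrac12\le\|M'^n\|_2\le\kappa^{1/2}\|X\|_2^n=\kappa^{1/2}O(\epsilon^{n/2})$.
Thus $1\le\kappa\,O(\epsilon^n)$. \qed

\section{Reformulation of the nearest PR system problems}\label{reform}

In \cite[Theorem 7 of the arXiv version]{GS}, optimization over PH systems is shown to give the value of $(\mathcal P_e)$ and an upper bound for $(\mathcal P)$. The results above give an exact formula for $(\mathcal P)$ and explain the gap between the two problems.

\begin{theorem}\label{exact}
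Let $\Sigma$ be any system.
\begin{enumerate}
\item The infimum of $(\mathcal P)$ equals
\begin{equation}\label{opt}
\begin{aligned}
\min_{\tilde\Sigma,U,V,T}\quad&\|\Sigma-\tilde\Sigma\|^2\\
\text{subject to}\quad&U^TU+V^TV+T^TT=I_{n+m},\\
&U^T\tilde EV\succeq0,\qquad
\sym\left(\begin{bmatrix}U\\T\end{bmatrix}^T\tilde M\begin{bmatrix}V\\T\end{bmatrix}\right)\succeq0 ,
\end{aligned}
\end{equation}
and this minimum is attained. Every regular minimizer is a nearest PR system. With the additional constraint $\tilde E=I$, the minimizers are exactly the nearest standard PR systems.
\item The infimum of $(\mathcal P_e)$ is the squared distance from $\Sigma$ to the set of PR systems that have no eigenvalue in $\C_+$ and satisfy $\tilde D+\tilde D^T\succeq0$.
\item For every $\kappa>1$,
\[
0\le\dist(\Sigma,\bS_\kappa)-\dist(\Sigma,\bS_e)\le3\sqrt n\,\kappa^{-1/(2n-1)}\|\Sigma\| .
\]
\end{enumerate}
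\end{theorem}

\begin{proof}
By Theorem~\ref{main}, the feasible systems in \eqref{opt} form the closed set $\overline{\bS}$, whose regular members are the PR systems. Standard systems are regular, so part 1 follows. By Theorem~\ref{closure}, the set in part 2 lies between $\bS_e$ and $\overline{\bS_e}$.

For part 3, the first inequality holds because $\bS_\kappa\subset\bS_e$. Let $\Sigma_*$ be a point of the closed cone $\overline{\bS_e}$ nearest to $\Sigma$. It is also the nearest point on its own ray, so $\|\Sigma_*\|\le\|\Sigma\|$. Apply \eqref{r1} to $\Sigma_*$ and use the triangle inequality.
\end{proof}

For fixed $(U,V,T)$, problem \eqref{opt} is a projection onto a convex cone defined by linear matrix inequalities. The remaining variable ranges over a compact Stiefel manifold.

\section{Conclusion and further research}

We have extended the equivalence between $\bS_e$ and strict PH systems to all PR systems and their limits. We have also identified the systems that the explicit PH parametrization can approximate, together with the optimal rate in terms of the condition number.

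Problem \eqref{opt} is not convex in $(U,V,T)$, and we have not proposed an algorithm for it. A natural next step is a Riemannian method, started from a solution computed as in \cite{GS}. It would also be useful to determine the approximation rate of an individual system from its triangular PH-form.

\end{document}
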